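\documentclass[12pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\U}{\mathcal U}
\newcommand{\rt}{\mathrm{RT}}
\newcommand{\bb}{\mathsf B}
\newcommand{\depth}{\mathrm{Depth}^{\mathsf B}_0}
\newcommand{\soph}{\mathrm{Soph}}
\newcommand{\reach}{\mathrm{Reach}}
\newcommand{\eps}{\varepsilon}

\title{A Short Route to the Depth and Sophistication\\
of Pairs with a Sharp Finish}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\'edard expressed the busy beaver depth and the sophistication of a pair
$(x,y)$ through those of $x$ and of $y$ given $x$, for strings whose profiles
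end with a drop larger than a logarithmic margin. This article gives a short
proof under that hypothesis. The time-bounded chain rule behind the result is
obtained from the ordinary chain rule simply by waiting. The relation for depth
is recovered with its constant precision. The relation for sophistication is
recovered up to logarithmic changes in its two arguments. It was originally
displayed without such changes, and in that form it is shown to fail by a
linear amount for some universal machine.
\end{abstract}

\section{Introduction}

A page of zeros and a page of coin flips are equally dull, although one has a
short description and the other does not. Description length alone therefore
cannot tell which objects are organized. Two refinements of it can.
\emph{Sophistication}, which goes back to Kolmogorov and was named by
Koppel~\cite{koppel}, is the complexity of the simplest model that accounts for
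the regularities of the object. Bennett's \emph{logical depth}~\cite{bennett}
is the time needed to rebuild the object from a nearly shortest description.
Once time is put on the busy beaver scale, the two agree up to logarithmic
changes in value and in significance level~\cite{abst,bauwens,vs}.

B\'edard~\cite{bedard} found that auxiliary information $x$ pulls the two
measures apart, and he described the distortion by a curve $\reach_x$. His main
result concerns pairs whose profiles have a \emph{sharp finish}, meaning that
their last drop exceeds a logarithmic margin. It reads
\begin{align}
\depth(x,y) &= \max\{\depth(x),\ \depth(y\mid x)\}\pm O(1), \tag{D}\label{D}\\
\soph(x,y) &\approx \max\{\soph(x),\ \reach_x(\soph(y\mid x))\}. \tag{S}\label{S}
\end{align}
The precision of~\eqref{S} requires care. It is displayed
in~\cite[\S5]{bedard} as an equality up to $O(1)$, but it is deduced from
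comparisons of curves that allow logarithmic shifts along both axes. As an
equality up to $O(1)$, or even up to a logarithmic term, it is false for some
universal machine~(\S\ref{secapp}). The form proved here lets the two numbers
$\soph(x)$ and $\soph(y\mid x)$ each move by an amount logarithmic in itself.

\emph{The aim of this paper is to derive \eqref{D} and this form
of~\eqref{S}, assuming a sharp finish, without estimating the running time of
any enumeration.} B\'edard follows Longpr\'e~\cite{longpre}: he reopens the
proof of the chain rule, makes each of its sets time-bounded, and counts the
steps needed to enumerate them. Bauwens, G\'acs, Romashchenko and
Shen~\cite{bgrs} later refined that method to obtain tight space bounds. On
the busy beaver scale, this work can be skipped. Time-bounded complexities
converge to the true ones, so it is enough to wait until they obey the ordinary
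chain rule, and the wait is computable~(\S\ref{secwait}). The device is an old
one, familiar from Blum's proof that complexity measures are recursively
related~\cite{blum}; the contribution here is its use for the chain rule.

Two brief comparisons of clocks then account for the
distortion~(\S\ref{secgap}). They condense arguments
from~\cite{bauwens,bedard}. Finally, \eqref{D} and \eqref{S} turn out to be
the same two inequalities between running times, read on different
clocks~(\S\ref{secpair}).

\section{Preliminaries}

The measures and profiles are those of~\cite{bedard}. For background,
see~\cite{lv,suv}.

\subsubsection*{Notation}
I write $a\preceq b$ for $a\le b+O(1)$, and $a\asymp b$ when
$a\preceq b\preceq a$. Hidden constants never depend on the strings or on the
time bounds. Logarithms are binary, and $O(\log k)$ stands for $O(\log(k+2))$.
The first $s$ binary digits of a real $\omega\in[0,1)$ form the string
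$\omega_{[s]}$. An empty condition $z$ is omitted from all notation.

\subsection{Algorithmic Complexity}

Fix a universal self-delimiting machine $\U$ and a computable pairing
$\langle\cdot,\cdot\rangle$. Let $\rt(p,z)$ be the running time of the
program~$p$ on the condition~$z$, and let
\[
K^t(y\mid z)=\min\{|p| : \U(p,z)=y \text{ and } \rt(p,z)\le t\},
\qquad \min\emptyset=\infty .
\]
At most $t$ program bits are read in $t$ steps, so $K^t(y\mid z)$ is computable
from $t,y,z$. It is non-increasing in $t$, and its final value is the prefix
complexity $K(y\mid z)$.

The textbook chain rule is $K(x,y)\asymp K(x)+K(y\mid x,K(x))$
\cite{chaitin,gacs74}. Since $K(x)\preceq K(x,y)$, the number $K(x)$ can be
removed from the condition at logarithmic cost. Thus, for some integer $c_0$
and with $\delta(m)=\lceil 2\log(m+1)\rceil+c_0$,
\begin{equation}\label{eqchain}
K(x,y)-c_0\ \le\ K(x)+K(y\mid x)\ \le\ K(x,y)+\delta(K(x,y)).
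\end{equation}

\begin{remark}
The exact chain rule serves here only to get the coefficient~$2$. With
$\delta(m)=O(\log m)$, the Kolmogorov--Levin proof of~\eqref{eqchain} takes a
few lines. On the left, concatenate programs. On the right, let $m=K(x,y)$,
and call $y'$ a partner of $x'$ if $K(x',y')\le m$. Say that $x$ has between
$2^l$ and $2^{l+1}$ partners. Given $m$ and $l$, describe $x$ by its rank in an
enumeration of the at most $2^{m-l}$ strings with $2^l$ partners or more, and
describe $y$ by its rank among the partners of~$x$.
\end{remark}

\subsection{Clocks}

A \emph{clock} is a non-decreasing function of time. The \emph{busy beaver
clock} relative to $z$ is
\[
\tau^z(t)=\min\{|p| : t\le\rt(p,z)<\infty\}.
\]
The busy beaver function itself is $\bb(i)=\max\{t:\tau(t)\le i\}$. A halting
program determines its own running time. Conversely, a program for a number
$t'$ can be made to run for at least $t'$ steps, by having it print a long
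enough string. So this clock shows the cost of naming a later time:
\begin{equation}\label{eqname}
\tau^z(t)\asymp\min_{t'\ge t}K(t'\mid z).
\end{equation}
In particular, for each non-decreasing computable function $f$,
\begin{equation}\label{eqslow}
\tau^z(f(t))\preceq\tau^z(t).
\end{equation}

The second clock follows the sums $M^z(t)=\sum_{\rt(p,z)\le t}2^{-|p|}$. They
increase to the halting probability $\Omega^z$, which is
irrational~\cite{chaitin}. The \emph{$\Omega^z$ clock} shows how many leading
digits are already correct:
\[
\theta^z(t)=\max\{s : M^z(t)\ge 0.\Omega^z_{[s]}\}.
\]
The \emph{reach curve} records how well $\Omega$ can be approximated from below
with $z$ and $i$ further bits:
\[
\reach_z(i)=\max\{s : \text{some $w$ extending $\Omega_{[s]}$ has }
K(w\mid z)\le i \text{ and } 0.w<\Omega\},
\]
where $\max\emptyset=0$. It is non-decreasing in $i$.

\subsection{Profiles, Depth and Sophistication}

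Bennett's depth at significance level $c$ is the running time
\[
T_c(y\mid z)=\min\{t : K^t(y\mid z)\le K(y\mid z)+c\}.
\]
B\'edard's two parameter-free measures are readings of $T_0$:
\[
\depth(y\mid z)=\tau(T_0(y\mid z)),\qquad
\soph(y\mid z)=\theta^z(T_0(y\mid z)).
\]
Note that the first clock ignores $z$ and the second does not.

A set of points of $\mathbb N^2$ \emph{generates} a profile, namely its closure
upwards and to the right. As $p$ ranges over the programs with $\U(p,z)=y$,
the points $(\tau(\rt(p,z)),|p|)$ generate the time profile
$\mathcal L_{y|z}$, and the points $(\theta^z(\rt(p,z)),|p|)$ generate the
profile $\mathcal M^z_{y|z}$. As $S$ ranges over the finite sets
containing~$y$, called its \emph{models}, the points
$(K(S\mid z),\,K(S\mid z)+\lceil\log|S|\rceil)$ generate the description
profile $\Lambda_{y|z}$ (a fixed vertical offset in~\cite{bedard} is
immaterial). For strings of length at most $n$, the sign $\sim$ between two
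profiles means that each lies within distance $O(\log n)$ of the other.

\section{A Chain Rule by Waiting}\label{secwait}

\begin{proposition}\label{propwait}
There is a non-decreasing computable function $f$ such that, for all $x$, $y$
and~$t$,
\begin{align*}
K^{f(t)}(x,y)&\le K^t(x)+K^t(y\mid x)+c_0,\\
K^{f(t)}(x)+K^{f(t)}(y\mid x)&\le K^t(x,y)+\delta(K^t(x,y)).
\end{align*}
\end{proposition}

\begin{proof}
Given $t$, only finitely many of these inequalities have a finite right-hand
side, and they can be listed. By~\eqref{eqchain}, each becomes true once the
time bound on its left is large enough. Search for the first time bound that
makes them all true (and is at least $f(t-1)$ if $t>0$), and call it $f(t)$.
\end{proof}

Take $t=\bb(i)$, so that $f(t)\le\bb(i+O(1))$ by~\eqref{eqslow}. If $x$ and
$y$ have length at most $n$ and $i\ge\tau(n)+O(1)$, then the program that
spells out the pair has finished by time $t$, and the error term is
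$O(\log n)$. This is the chain rule for time profiles of~\cite[\S3.1]{bedard},
$\mathcal L_{x,y}\sim\mathcal L_x+\mathcal L_{y|x}$, in which heights are
added. The horizontal error is constant, as it is there.

\section{The Gap}\label{secgap}

\subsection{From One Clock to Another}

The first comparison is well known; see~\cite{bauwens} or~\cite[\S4.1]{bedard}
for the unconditional case.

\begin{proposition}\label{propclocks}
For all $z$ and $t$,
\[
\theta^z(t)\preceq\tau^z(t)\le\theta^z(t)+O(\log\theta^z(t)).
\]
\end{proposition}

\begin{proof}
Let $s=\theta^z(t)$. Since $\Omega^z-M^z(t)<2^{-s}$, any program that halts
after step $t$ is longer than $s$. Hence $s<\tau^z(t+1)\preceq\tau^z(t)$.
Next, the first time at which $M^z$ reaches $0.\Omega^z_{[s+1]}$ is later
than~$t$, and it is computable from $z$ and these $s+1$ bits.
Apply~\eqref{eqname}.
\end{proof}

The second comparison converts times into lower bounds for $\Omega$ and back,
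as in~\cite[\S4.3]{bedard}. Starting from $\tau^z$ instead of $\theta^z$ makes
both shifts constant.

\begin{proposition}\label{propreach}
There is a constant $c$ such that, for all $z$ and $t$,
\[
\reach_z(\tau^z(t)-c)\ \le\ \theta(t)\ \le\ \reach_z(\tau^z(t)+c).
\]
\end{proposition}

\begin{proof}
Let $w$ extend $\Omega_{[s]}$, with $0.w<\Omega$ and
$K(w\mid z)\le\tau^z(t)-c$. The first $t'$ with $M(t')\ge 0.w$ is computable
from~$w$. If $c$ is large, \eqref{eqname} therefore forces $t'<t$, and so
$\theta(t)\ge s$.

For the other side, use $z$ and $\tau^z(t)$ bits to compute some $t'\ge t$, and
print the first $t'+O(1)$ digits of $M(t')$. This string has value less than
$\Omega$, and it extends $\Omega_{[\theta(t)]}$ because
$\theta(t)\le\theta(t')\preceq\tau(t')\preceq t'$.
\end{proof}

\subsection{Where the Models Are}

This subsection is not used in \S\ref{secpair}. It recovers the result
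of~\cite[\S4.2]{bedard} that justifies calling $\soph(y\mid z)$ a
sophistication. The proof there applies the coding theorem relative to a
prefix of $\Omega^z$. A variant of the usual cutting of an enumeration into
blocks~\cite{abst,vs} is enough.

\begin{proposition}\label{propmodels}
For all $z$ and all $y$ of length at most $n$,
$\Lambda_{y|z}\sim\mathcal M^z_{y|z}$.
\end{proposition}

\begin{proof}
Let $S\ni y$ and $i=K(S\mid z)$. A shortest program for $S$, followed by an
index, gives each element of $S$ a program of length $i+\log|S|+O(1)$. The
largest running time $t$ of these programs is computable from $z$ and the
program for $S$. Hence $\theta^z(t)\preceq\tau^z(t)\preceq i$.

Conversely, let $p$ have length $\ell$ and compute $y$ from $z$ in time~$t$. If
$\ell>n$, the model $\{0,1\}^{|y|}$ will do. Otherwise let
$i=\tau^z(t)\le\ell$, and let $q$ be an $i$-bit program that halts on $z$ no
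sooner than~$p$. List the $\ell$-bit programs that halt on $z$ no later than
$q$, by running time and then lexicographically. Cut the list into blocks of
size $2^{\ell-i}$, the last one possibly shorter. Given $z,\ell,i$, a full
block is determined by its $i$-bit serial number, and the last block is
determined by~$q$. So the outputs of the block containing $p$ form a model $S$
with $K(S\mid z)\le i+O(\log n)$ and $\log|S|\le\ell-i$. Finally,
$i\le\theta^z(t)+O(\log n)$ by Proposition~\ref{propclocks}.
\end{proof}

Up to logarithmic shifts, then, $\Lambda_{y|z}$ and $\mathcal L_{y|z}$ show the
same programs on the clocks $\tau^z$ and $\theta$, and $\reach_z$ converts the
first reading into the second. The two can be far apart. Let $z$ be a slowest
halting program of length at most $n$, and let $y$ be the first $n$-bit string
with $K^{\bb(n)}(y\mid z)\ge n$. Then $K(\{y\}\mid z)=O(\log n)$, although
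$(n,n-1)\notin\mathcal L_{y|z}$.

\section{Depth and Sophistication of Pairs}\label{secpair}

Given $x$ and $y$, fix the margin
\[
\eps=\delta(K(x,y))+c_0=2\log K(x,y)+O(1).
\]
Let $f$ be the function of Proposition~\ref{propwait}.

\begin{proposition}\label{proptimes}
For all $x$ and $y$,
\begin{align*}
T_\eps(x,y)&\le f\bigl(\max\{T_0(x),T_0(y\mid x)\}\bigr),\\
\max\{T_\eps(x),T_\eps(y\mid x)\}&\le f\bigl(T_0(x,y)\bigr).
\end{align*}
\end{proposition}

\begin{proof}
Combine Proposition~\ref{propwait} with~\eqref{eqchain}. At
$t=\max\{T_0(x),T_0(y\mid x)\}$,
\[
K^{f(t)}(x,y)\le K(x)+K(y\mid x)+c_0\le K(x,y)+\eps .
\]
At $t=T_0(x,y)$,
\[
K^{f(t)}(x)+K^{f(t)}(y\mid x)\le K(x,y)+\delta(K(x,y))
\le K(x)+K(y\mid x)+\eps .
\]
Each term on the left is at least its final value, so neither exceeds that
value by more than~$\eps$.
\end{proof}

The role of B\'edard's hypothesis is to erase the difference between $T_\eps$
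and~$T_0$.

\begin{definition}
An $\mathcal L$- or $\mathcal M$-profile has a \emph{sharp finish} if the last
drop of its lower boundary, possibly a drop from~$\infty$, is greater than
$\eps$. Equivalently, its clock shows the same value at $T_\eps$ as
at~$T_0$.\footnote{A finish that is sharp for a larger margin is sharp for this
one. The logarithmic margin of~\cite{bedard} is chosen to exceed an error term
$2K^t(m,l)+O(1)$, where $m\ge K(x,y)$ and $l\le m$. In the worst case over
$l$, that term is at least $2\log(m+1)$.}
\end{definition}

\begin{theorem}\label{thmmain}
Let $x$ and $y$ be strings.
\begin{enumerate}
\item[(a)] If $\mathcal L_x$, $\mathcal L_{y|x}$ and $\mathcal L_{x,y}$ have a
sharp finish, then
\[
\depth(x,y)\asymp\max\{\depth(x),\ \depth(y\mid x)\}.
\]
\item[(b)] If $\mathcal M_x$, $\mathcal M^x_{y|x}$ and $\mathcal M_{x,y}$ have
a sharp finish, then, with $r=\soph(x)$ and $s=\soph(y\mid x)$,
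\begin{align*}
\soph(x,y)&\ge\max\{r-O(\log r),\ \reach_x(s-O(1))\},\\
\soph(x,y)&\le\max\{r+O(\log r),\ \reach_x(s+O(\log s))\}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply $\tau$ to both lines of Proposition~\ref{proptimes}. The sharp finish
replaces $T_\eps$ by $T_0$, and \eqref{eqslow} removes~$f$.

(b) Read the same two lines on the $\Omega$ clocks, using \eqref{eqslow} and
Proposition~\ref{propclocks} to remove~$f$. Let $t=T_0(x,y)$, so that
$\soph(x,y)=\theta(t)$. The second line and the sharp finish give
\[
r\le\theta(f(t))\preceq\tau(t)\le\theta(t)+O(\log\theta(t)),
\qquad
s\le\theta^x(f(t))\preceq\tau^x(t).
\]
Hence $\theta(t)\ge r-O(\log r)$ and, by Proposition~\ref{propreach},
$\theta(t)\ge\reach_x(s-O(1))$. The first line and the sharp finish give
\[
\theta(t)\le\max\bigl\{\theta(f(T_0(x))),\ \theta(f(T_0(y\mid x)))\bigr\}.
\]
The first entry is $\preceq\tau(T_0(x))\le r+O(\log r)$. The second is at most
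$\reach_x(s+O(\log s))$ by Proposition~\ref{propreach}, because
$\tau^x(f(T_0(y\mid x)))\le s+O(\log s)$.
\end{proof}

\section{Conclusions}

For pairs with a sharp finish, the depth relation needs only the ordinary chain
rule, one terminating search, and the indifference of the busy beaver clock to
computable delays. The sophistication relation, with its logarithmic shifts,
needs a change of clock in addition. Without a sharp finish,
Proposition~\ref{proptimes} still holds.

The search gives no explicit bound on $f$. For feasible resource bounds, the
finer analyses of~\cite{bgrs,longpre} remain necessary. The appendix shows that
some shift inside $\reach_x$ is needed in Theorem~\ref{thmmain}(b), but I do
not claim that the logarithmic shifts are the smallest possible.

\section{Appendix: The Shift Cannot Be Omitted}\label{secapp}

Nothing above depends on this section. Its only purpose is to show that
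\eqref{S} cannot be proved for an arbitrary universal machine as a plain
equality of numbers. The reason is that a reach curve can jump. The
construction uses the classical fact that the first incompressible string of a
given length determines a very large number~\cite{suv}.

\begin{proposition}
For some universal machine $\U$ and some pairing, there are infinitely many $n$
and strings $x,y$ of length at most $6n$ such that
\[
\soph(x)=O(\log n),\quad \reach_x(\soph(y\mid x))=0,\quad
\soph(x,y)\ge n-O(\log n),
\]
while $T_{n-4}=T_0$ for each of $x$, $y$, $(x,y)$, $(y,x)$, $(y\mid x)$ and
$(x\mid y)$. For large $n$, all their profiles thus have a sharp finish, on
every clock and for any logarithmic margin.
\end{proposition}

\begin{proof}
Take a universal self-delimiting machine $V$ whose halting programs all begin
with $0$, and which reads at most $t$ bits and outputs at most $t$ bits in $t$
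steps. Choose the pairing so that $\langle a,b\rangle$ begins with $1$ whenever
$a$ and $b$ both begin with~$0$.

\smallskip\noindent\emph{The strings.}
Call $x=pu$ a \emph{seed} if $V(p)$ halts in exactly $n\ge4$ steps and $|u|=n$.
Seeds form a prefix-free set, and $n<|x|\le 2n$. Let $t_x$ be the least
$t\ge n$, if there is one, such that $K_V^t(u'\mid p)<n$ for every $n$-bit
string $u'$ preceding~$u$. Then let $y=xw$, where $w$ is the first $4n$-bit
string such that no $V$-program of length at most $3n$ prints $y$,
$\langle x,y\rangle$ or $\langle y,x\rangle$ within $t_x$ steps, on the empty
condition or on~$x$. Fewer than $12\cdot2^{3n}<2^{4n}$ strings $w$ are
excluded. Both $t_x$ and $y$ are partial computable functions of~$x$.

Call the seed \emph{good} if $p$ is a shortest $V$-program for its output and
$u$ is the first $n$-bit string with $K_V(u\mid p)\ge n$. There are good seeds
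with arbitrarily large $n$. For each of them $t_x$ exists, and
\begin{equation}\label{eqgood}
K_V(x)\succeq|x|,\qquad K_V(t)\succeq n\ \text{ for all } t\ge t_x .
\end{equation}
Indeed, the exact chain rule gives
$K_V(x)\succeq K_V(V(p),u)\succeq|p|+K_V(u\mid p)$. And $p$ together with any
$t\ge t_x$ determines $u$, as the first $n$-bit string with
$K_V^t(u\mid p)\ge n$.

\smallskip\noindent\emph{The machine.}
The programs of $\U$ are of three kinds.
\begin{enumerate}
\item On the empty condition, $0$ prints the empty string. For a seed $x$, the
programs $1000x$, $1001x$, $1010x$ and $1011x$ print $x$, $y$,
$\langle x,y\rangle$ and $\langle y,x\rangle$, respectively.
\item On a nonempty condition $z$, the program $0$ prints $y$ if $z$ is a
seed~$x$, and prints $x$ if the seed $x$ is a proper prefix of $z$. The program
$10$ does the same, more slowly.
\item On any condition $z$, the program $1^Cq$ simulates $V(q,z)$. If $V$ halts
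in $t$ steps, $\U$ idles for $F(t)$ more steps and returns the same output.
\end{enumerate}
Whenever $y$ is needed, it is found by the search above, which takes at least
$t_x$ steps. The constant $C\ge2$ is fixed below. The number $F(t)$ bounds the
running times of those computations of the first two kinds that either print a
seed with $n\le t$, on a condition of length at most $6t$, or print $y$ or a
pair for a seed with $t_x\le t$. These computations are finitely many and can
be listed, so $F$ can be taken computable. The third kind makes $\U$ universal.

\smallskip\noindent\emph{The finish is sharp.}
Fix a good seed. Each of $x$, $y$, $\langle x,y\rangle$, $\langle y,x\rangle$
has exactly one program of the first kind, of length $|x|+4\le 2n+4$. Each of
these strings determines $x$, so by~\eqref{eqgood} that program is the
shortest, once $C$ is large enough in terms of~$V$ and the pairing. For
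$(y\mid x)$ and $(x\mid y)$, the shortest program is~$0$, and $10$ is slower.

Now consider a rival $1^Cq$ of length at most $3n$. On $V$, the program $q$
needs at least $n$ steps to print $x$, and more than $t_x$ steps to print $y$
or one of the pairs. By the choice of $F$, the rival is no faster than the
shortest program. Thus $T_{n-4}=T_0$ in all six cases.

\smallskip\noindent\emph{The three values.}
Since $T_0(x)\le F(n)$, Proposition~\ref{propclocks} and~\eqref{eqname} give
$\soph(x)=O(\log n)$. Since $T_0(x,y)\ge t_x$, the same two facts
and~\eqref{eqgood} give $\soph(x,y)\ge n-O(\log n)$.

On the condition $x$, at time $T_0(y\mid x)$, the program $0$ has halted and
$10$ has not. Programs of the third kind weigh at most $1/8$ in total. So the
digits of $M^x$ then begin with $10$, those of $\Omega^x$ begin with $11$, and
$\soph(y\mid x)=1$. The only string of complexity at most $1$ given $x$ is $y$.
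It begins with $0$, whereas $\Omega>1/2$. Hence $\reach_x(1)=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{abst}
L.~Antunes, B.~Bauwens, A.~Souto and A.~Teixeira.
Sophistication vs logical depth.
\emph{Theory of Computing Systems} 60:280--298, 2017. arXiv:1304.8046.

\bibitem{bauwens}
B.~Bauwens.
$m$-sophistication. arXiv:1001.4687, 2010.

\bibitem{bgrs}
B.~Bauwens, P.~G\'acs, A.~Romashchenko and A.~Shen.
Inequalities for space-bounded Kolmogorov complexity. arXiv:2010.10221, 2020.

\bibitem{bedard}
C.~A.~B\'edard.
Relativity of depth and sophistication. arXiv:2002.06709, 2020.

\bibitem{bennett}
C.~H.~Bennett.
Logical depth and physical complexity.
In \emph{The Universal Turing Machine: A Half-Century Survey}, pages 227--257.
Oxford University Press, 1988.

\bibitem{blum}
M.~Blum.
A machine-independent theory of the complexity of recursive functions.
\emph{Journal of the ACM} 14:322--336, 1967.

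\bibitem{chaitin}
G.~J.~Chaitin.
A theory of program size formally identical to information theory.
\emph{Journal of the ACM} 22:329--340, 1975.

\bibitem{gacs74}
P.~G\'acs.
On the symmetry of algorithmic information.
\emph{Soviet Mathematics Doklady} 15:1477--1480, 1974.

\bibitem{koppel}
M.~Koppel.
Complexity, depth, and sophistication.
\emph{Complex Systems} 1:1087--1091, 1987.

\bibitem{lv}
M.~Li and P.~Vit\'anyi.
\emph{An Introduction to Kolmogorov Complexity and Its Applications}.
Springer, third edition, 2008.

\bibitem{longpre}
L.~Longpr\'e.
\emph{Resource Bounded Kolmogorov Complexity, a Link between Computational
Complexity and Information Theory}. PhD thesis, Cornell University, 1986.

\bibitem{suv}
A.~Shen, V.~A.~Uspensky and N.~Vereshchagin.
\emph{Kolmogorov Complexity and Algorithmic Randomness}.
American Mathematical Society, 2017.

\bibitem{vs}
N.~Vereshchagin and A.~Shen.
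Algorithmic statistics: forty years later. arXiv:1607.08077, 2016.

\end{thebibliography}
\end{document}
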